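# A Short Proof of the Privacy and Error Bounds of the Bit Flipping Matrix Mechanism

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Bit Flipping Matrix Mechanism (BFMM) of Wang, Huang, Wang, Shen, Xu and Yang estimates a histogram from independently randomized reports. Their main result is that, on a finite metric space with at least two points, their greedy and heuristic constructions are both ϵ-geo-indistinguishable and have a squared error bounded in terms of nearest-neighbour distances. We give a shorter, self-contained proof of this result. One two-sided inequality, obtained from a single pair of elements, covers both constructions. Its upper side gives privacy and its lower side gives the error bound. No induction over the run of the heuristic is needed.**

## I. Introduction

In spatial crowdsensing, an untrusted aggregator wants to count the participants who hold each location-based value. Geo-indistinguishability [2] protects the participants by requiring nearby values to produce similar reports. BFMM [1] meets this requirement by writing a value as a bit array and flipping each bit with its own probability. These probabilities come from either a greedy or a heuristic algorithm.

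We take the main theorem of [1] to be the joint privacy and accuracy guarantee for these algorithms, that is, its Theorems 2, 3 and 4 together. The original proof first derives a privacy criterion for arbitrary flipping matrices and specializes it. It then checks the criterion by a direct calculation for the greedy algorithm and by induction for the heuristic. The error bound needs one further fact: the heuristic never flips a bit more often than the greedy algorithm does. This is stated as apparent in [1, Sec. IV-B].

In this paper, we get all three facts about the algorithms from one observation. Each pair of elements has two entries in the working distance table, and at most one of them is ever overwritten. The untouched entry forces that overwrite to be nondecreasing. Our contributions are the following:

- We replace the two separate privacy arguments, including the induction, by one argument about a fixed pair.
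- We obtain the comparison needed for the error bound from the same inequality.

The two probabilistic steps are standard randomized response calculations. We prove them in full and claim no novelty for them.

Section II fixes notation and Section III describes the mechanism. Section IV states the algorithms and proves the theorem. Section V discusses earlier work and Section VI concludes.

## II. Definitions

### A. System Model

The domain is $S=\{1,\dots,n\}$ with $n\ge2$. It carries a metric $d$, of which we use only $d_{k,k}=0$ and $d_{j,k}=d_{k,j}>0$ for $j\ne k$. Put
$$d_{k,\min}=\min_{j\ne k}d_{k,j}.$$

There are $N$ participants with arbitrary fixed values $s_1,\dots,s_N\in S$. Let $e_a\in\{0,1\}^n$ be the array whose only 1 is in position $a$. The true histogram is $H=\sum_i e_{s_i}$. Participant $i$ sends a random array $s'_i=\tilde K(s_i)$, independently of the others, and the aggregator forms $H'=\sum_i s'_i$.

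### B. Privacy Definition

Fix $\epsilon>0$.

**Definition 1 (ϵ-geo-indistinguishability [2]):** The mechanism $\tilde K$ is ϵ-geo-indistinguishable if, for all $a,b\in S$ and every set $T$ of outputs,
$$\Pr[\tilde K(a)\in T]\le \exp(\epsilon\, d_{a,b})\Pr[\tilde K(b)\in T].$$

## III. Bit Flipping Matrix Mechanism

### A. Bit Flipping Matrix

On input $a$, BFMM sets output bit $k$ to 1 with probability $F_{a,k}$, independently over $k$. Both algorithms of [1] assign a number $m_k$, which we call a *level*, to each $k\in S$. The levels determine $F$ through
$$w_k=\exp(\epsilon m_k/2),\qquad q_k=\frac1{w_k+1},\qquad F_{a,k}=\begin{cases}1-q_k,&a=k,\\ q_k,&a\ne k.\end{cases}\tag{1}$$
Equivalently, $\tilde K(a)=e_a\oplus Z$, where $\oplus$ is bitwise exclusive or, and $Z$ has independent bits with $\Pr[Z_k=1]=q_k$.

### B. Privacy Constraints

Suppose the levels are positive, so that $w_k>1$. Changing bit $k$ of an array $z$ multiplies $\Pr[Z=z]$ by $w_k$ or $1/w_k$. For $a\neq b$ and any output $t$, the arrays $t\oplus e_a$ and $t\oplus e_b$ differ only in bits $a$ and $b$. Hence
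$$\frac{\Pr[\tilde K(a)=t]}{\Pr[\tilde K(b)=t]}\le w_aw_b=\exp\Big(\epsilon\,\frac{m_a+m_b}{2}\Big).\tag{2}$$

## IV. Implementation

### A. The Greedy and Heuristic Approaches

Both algorithms *settle* the elements one at a time, by fixing their levels, and consult a working table $d'$ that starts as $d$.

The greedy algorithm [1, Algorithm 2] settles $1,\dots,n$ in order, sets $m_k=d_{k,\min}$, and never changes the table. The heuristic is as follows.

**Algorithm 1** The heuristic construction [1, Algorithm 3]

```
1: SC = ∅;  d' = d
2: while SC ≠ S do
3:     choose (a,b) minimizing d'[a,b] over a ∉ SC, b ≠ a;  μ = d'[a,b]
4:     for k = a and then k = b, provided k ∉ SC, do
5:         add k to SC;  m[k] = μ
6:         for every j ∉ SC do  d'[j,k] = 2·d'[j,k] − m[k]
7: return the matrix F given by (1)
```

Ties are broken arbitrarily. The listing in [1] writes out the two passes of line 4 separately and uses $d'_{a,b}$ in place of $\mu$. This makes no difference, since $a$ is settled first and row $a$ is not written afterwards.

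We use two properties, both read directly from the algorithms.

- **(Read)** Each level $m_k$ is copied from an off-diagonal entry $d'_{a,b}$ with $k\in\{a,b\}$, at a moment when no off-diagonal entry of row $k$ is smaller.
- **(Write)** An entry $d'_{j,k}$ is overwritten at most once. This can happen only if $k$ is settled before $j$, and the new value is $2d_{j,k}-m_k$.

For the heuristic, (Read) is line 3, where row $k$ takes part in the minimum. (Write) is line 6, which visits column $k$ once and touches only unsettled rows. For the greedy algorithm, (Read) is the definition of $m_k$ and (Write) is vacuous.

### B. Bounds on the Levels

**Lemma 1:** For either algorithm and all distinct $j,k\in S$,
$$m_j+m_k\le 2d_{j,k}\qquad\text{and}\qquad m_k\ge d_{k,\min}.$$

*Proof:* Take any pair, named so that $k$ is settled before $j$. By (Write), the entry $d'_{k,j}$ always equals $d_{k,j}=d_{j,k}$, so $m_k\le d_{j,k}$ by (Read). The other entry $d'_{j,k}$ can take only the values $d_{j,k}$ and $2d_{j,k}-m_k$. Therefore, at all times,
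$$d_{j,k}\ \le\ d'_{j,k}\ \le\ 2d_{j,k}-m_k.\tag{3}$$

The upper side, with (Read) for $j$, gives $m_j\le 2d_{j,k}-m_k$.

The lower side shows that $d'\ge d$ entrywise at all times, since the pair was arbitrary. By (Read), every level $m_k$ is then at least some $d_{a,b}$ with $a\ne b$ and $k\in\{a,b\}$, and so at least $d_{k,\min}$. ∎

### C. Histogram Estimator

The levels are positive by Lemma 1, so $q_k<1/2$. The estimator [1, Algorithm 4] is
$$H''_k=\frac{H'_k-Nq_k}{1-2q_k}.\tag{4}$$

Let $Z_{i,k}$ be noise bit $k$ of participant $i$. For $x\in\{0,1\}$,
$$(x\oplus Z_{i,k})-q_k=(1-2q_k)\,x+(-1)^x(Z_{i,k}-q_k).$$
Take $x$ to be bit $k$ of $e_{s_i}$ and sum over $i$. This gives
$$H''_k-H_k=\frac1{1-2q_k}\sum_{i=1}^N\pm(Z_{i,k}-q_k),$$
with signs fixed by the data. The summands are independent, with mean 0 and variance $q_k(1-q_k)$. Thus $H''$ is unbiased and
$$E[(H''_k-H_k)^2]=\frac{Nq_k(1-q_k)}{(1-2q_k)^2}=\frac{Nw_k}{(w_k-1)^2}.\tag{5}$$

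### D. Privacy and Error Bounds

**Theorem 1 (Theorems 2–4 of [1]):** Let $(S,d)$ be a finite metric space with at least two points, let $\epsilon>0$, and let $F$ be built by the greedy or the heuristic algorithm. Then BFMM with matrix $F$ is ϵ-geo-indistinguishable. For any values $s_1,\dots,s_N$, randomized independently, the estimator (4) satisfies
$$E\big[\|H''-H\|_2^2\big]\le\sum_{k\in S}N\,\frac{\exp(\epsilon\, d_{k,\min}/2)}{\big(\exp(\epsilon\, d_{k,\min}/2)-1\big)^2}.$$

*Proof:* Privacy is trivial for $a=b$. For $a\neq b$, Lemma 1 bounds the right side of (2) by $\exp(\epsilon\,d_{a,b})$. Clearing the denominator and summing over $t\in T$ gives Definition 1.

Lemma 1 also gives $w_k\ge\exp(\epsilon\, d_{k,\min}/2)>1$. The function
$$\frac{w}{(w-1)^2}=\frac1{w-1}+\frac1{(w-1)^2}$$
decreases for $w>1$, so summing (5) over $k$ gives the error bound. ∎

### E. Comparison with the Original Proof

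Table I shows which steps have been removed or merged.

TABLE I: Steps of the two proofs

| Step | In [1] | Here |
|---|---|---|
| Likelihood ratio | Criterion for arbitrary matrices (Theorem 1), then specialization | Two-bit bound (2) |
| Greedy privacy | Separate calculation (Theorem 2) | Upper side of (3) |
| Heuristic privacy | Induction on the settled set (Appendix B) | Upper side of (3) |
| Heuristic is no noisier than greedy | Stated as apparent (Sec. IV-B) | Lower side of (3) |
| Mean and variance | Sec. IV-C and Appendix A | Equation (5), the same in substance |

The inductive step in [1] compares a new element with the elements already settled, which leaves the case of two elements settled in the same round to the reader. Lemma 1 needs no such distinction, because it asks only which of the two elements came first.

## V. Related Work

Three lines of work bear on the proof. No result from them is assumed above.

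**Bit flipping:** Randomized response is due to Warner [3], and it is applied to bit arrays in [4] and [5]. T. Wang et al. [6] give the two-bit likelihood argument and the variance formula when all positions use the same probabilities. Gu et al. [7] give the corresponding calculations for probabilities that depend on the position. Equations (2) and (5) are these known calculations, and equivalent formulas occur in [1].

**Noise allocation:** The closest work is [1], to which the mechanism, the algorithms and the theorem belong. The use of the updated entry $2d_{j,k}-m_k$ to bound $m_j$ also comes from its Appendix B. What we add is the use of the untouched opposite entry, which yields (3) at all times and with it both conclusions for both algorithms. Xiang et al. [8] reach pairwise constraints of the same form for Laplace noise. They and Gu et al. [7] choose the parameters by solving optimization problems.

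**Non-overlapping balls:** The first inequality of Lemma 1 says that balls of radii $m_k/2$ do not overlap. Eppstein [9] maximizes the sum of radii under this constraint. The heuristic resembles the lilypond model of Häggström and Meester [10], in which balls grow at equal speed until they touch another ball. Heveling and Last [11] characterize that model by two properties: no balls overlap, and each ball touches one that is no larger (see also [12]). Radii with these properties satisfy both inequalities of Lemma 1. To use that route, one would first have to prove the two properties for the output of the heuristic, which is more than Lemma 1 asks.

## VI. Conclusion

The privacy and error guarantees of both BFMM constructions follow from the inequality $d_{j,k}\le d'_{j,k}\le 2d_{j,k}-m_k$, valid whenever $k$ is settled before $j$. Together with two standard randomized response calculations, it proves Theorems 2–4 of [1] with their original hypotheses and constants.
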